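# Intrinsic Fairness-Accuracy Tradeoffs for Structured Prediction: A Local Lemma for Equalized Odds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machine learning systems increasingly output many labels at once, such as a transcript or a segmentation mask. We study how much accuracy equalized odds (EO) costs for such outputs. If a classifier's errors are rare and locally dependent, we show that its whole output can be made exactly fair. To first order, the resulting per-label error is at most the sum of the groups' error rates, for every output length. When each group's errors are independent across its own blocks of labels, we find the exact worst-case accuracy. It is a ratio of independence polynomials inside Shearer's region for the Lovász local lemma, and it collapses outside. For two groups with blocks of at most $D$ labels and block error $p$, we obtain the entire worst-case tradeoff curve in closed form. Accuracy under exact EO is at least $1-2/D$ up to $p=(D-1)^{D-1}/D^D$, and can be arbitrarily close to zero for any larger $p$. Below this threshold, the optimal guarantee is attained in expected linear time.

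## I. Introduction

Speech recognition, medical image segmentation and multi-label diagnosis all assign a long vector of labels to one person. Such systems can be accurate for every demographic group and still make different mistakes for different groups. Equalized odds (EO) [2] forbids this by requiring the prediction to be independent of the group given the truth.

In this paper, we impose EO on the whole vector. Imposing it on each label separately is not enough, because fair decisions need not compose [3]: the joint pattern of errors can still depend on the group, and so can any decision computed from it. With $n$ labels, however, EO consists of exponentially many constraints, and even a good classifier almost never gets the whole vector right. It is not clear that any useful fair classifier survives as $n$ grows.

*Overview of recent work on Fairness-Accuracy Tradeoffs:* For one binary label, Zhong and Tandon [1] prove a classifier-independent bound showing that accuracy under exact EO is limited by the group that is hardest to classify. This raises the question of whether that group is the only obstruction. For multi-class labels, Putzel and Lee [4] post-process by linear programming, Wang et al. [5] characterize the fair frontier through Blackwell's comparison of experiments, and Zhang et al. [6] derive the form of the optimal fair classifier. For a label vector, these programs have exponential size and do not say how their value depends on $n$. Work on multi-label and structured outputs gives regularizers [7] or treats demographic parity [8], [9]. We know of no earlier bound on the cost of EO for dependent errors that is uniform in $n$.

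***Main Contributions.*** We show that the tradeoff has a phase transition, governed by how the errors of different groups overlap.

- For errors that are independent across group-specific blocks, Theorem 1 gives the exact worst-case accuracy under EO. The transition occurs precisely at Shearer's boundary for the Lovász local lemma [10], [11].
- For two groups, Theorem 2 gives the exact worst-case tradeoff for every fairness budget. It is discontinuous in the error rate once blocks have three or more labels.
- For arbitrary locally dependent errors, Theorem 3 gives exact EO at a per-label cost independent of $n$. For sequences and images, its condition on the error rate is optimal up to a constant factor.

Our tools are heaps of pieces [12], [13], Coxeter groups and the numbers game [14], inductions in the style of Kotecký–Preiss and Dobrushin (see [11]), and the change of measure of Tyagi and Watanabe [15]. Theorem 1 parallels the tightness of Shearer's bound for the quantum local lemma [16]. Theorem 3 resembles domination by product measures [17], but a dominating coupling may look at where the errors are, and a classifier cannot.

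## II. Preliminaries and Problem Statement

We consider features $X$, a group $Z\in[k]$, and labels $Y=(Y_1,\dots,Y_n)$ in a product $\mathcal Y$ of finite alphabets. Every pair $(y,z)$ has positive probability. A classifier $f$ is a randomized map from $(X,Z)$ to $\mathcal Y$. Our constructions use $Z$. Our upper bounds on accuracy hold whether or not $Z$ is used.

*Notation:*

- $C_z(y,u)=\mathbb P(f=u\mid Y=y,Z=z)$ is the confusion matrix of $f$ in group $z$.
- $\mathrm{Acc}(f)=\frac1n\sum_i\mathbb P(f_i=Y_i)$ is its accuracy.
- $f_0$ is a given, possibly unfair, classifier with output $\hat Y$ and confusion matrices $W_z$.
- A *post-processing* of $f_0$ applies a stochastic matrix $K_z$ to $\hat Y$, so that $C_z=W_zK_z$.

**Definition 1** (Approximate Equalized Odds). A classifier satisfies $\epsilon$-EO if
$$\Delta_{EO}:=\max_{y,z,z'}d_{TV}\big(C_z(y,\cdot),C_{z'}(y,\cdot)\big)\le\epsilon .$$
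We write $\mathrm{Acc}^*(\epsilon)$ for the supremum of the accuracy of such classifiers. The case $\epsilon=0$ is *exact* EO.

For one binary label, this is the definition in [1].

**Problem Statement.** Given only how often $f_0$ errs and how its errors depend on each other, we ask how large $\mathrm{Acc}^*(\epsilon)$ must be. We consider two models.

**Definition 2** (Block Errors). Let $V=V_1\sqcup\dots\sqcup V_k$ be finite. Each $v\in V$ has a nonempty block $B_v\subseteq[n]$ and a number $p_v\in(0,\frac12]$. Blocks in the same $V_z$ are disjoint. The classifier $f_0$ has these *block errors* if, given $Y=y$ and $Z=z$:

- the outputs $\hat Y_{B_v}$, $v\in V_z$, are independent, and all other labels are correct;
- the law of $\hat Y_{B_v}$ depends only on $y_{B_v}$, and $\hat Y_{B_v}\neq y_{B_v}$ with probability at most $p_v$.

Let $G$ be the graph on $V$ in which distinct $u,v$ are adjacent, written $u\sim v$, if their blocks overlap. For $U\subseteq V$, put
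$$Q(U)=\sum_{I\subseteq U\text{ independent in }G}\ \prod_{v\in I}(-p_v).$$
*Shearer's condition* is that $Q(U)>0$ for all $U\subseteq V$.

**Definition 3** (Local Errors). Let $H$ be a graph on $[n]$ whose closed neighborhoods $N[i]$ have at most $d$ elements. Call $S,T\subseteq[n]$ *separated* if $N[S]\cap T=\emptyset$. The classifier $f_0$ is *$H$-local with error rates $\delta_z>0$* if, given $Y=y$ and $Z=z$:

- for every $S$, the law of $\hat Y_S$ depends on $y$ only through $y_{N[S]}$;
- $\hat Y_S$ and $\hat Y_T$ are independent whenever $S$ and $T$ are separated;
- each $\hat Y_i$ is wrong with probability at most $\delta_z$.

The first two conditions hold for any classifier with a bounded receptive field, when each feature is a function of nearby labels and nearby independent noise.

Both models bound the error for every $y$, and a bound on the average would not suffice. Suppose $X=Y\in\{1,2,3\}$, except that a rare class $3$ appears as $1$ in one group and as $2$ in another. Then exact EO forces all three rows of the confusion matrix to coincide.

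## III. Main Results and Discussion

We first solve the block model under exact EO. We then derive the two-group tradeoff for every budget, and finally treat general local errors.

**Theorem 1** (Exact Worst-Case Accuracy). *Fix the blocks and the numbers $p_v$. For a set $S\subseteq[n]$ that meets some block, let $\Lambda=\{v:B_v\cap S\ne\emptyset\}$.*

*(a) Under Shearer's condition, every classifier with these block errors has a post-processing $f$ with exact EO such that, for all $S,y,z$,*
$$\mathbb P(f_S=y_S\mid Y=y,Z=z)\ \ge\ \frac{Q(V)}{Q(V\setminus\Lambda)} .$$

*(b) For every $\gamma>0$ there is a distribution, with $Y$ uniform and independent of $Z$, that admits a classifier with these block errors and on which every classifier with exact EO satisfies, for all $S$,*
$$\mathbb P(f_S=Y_S)\le\begin{cases}Q(V)/Q(V\setminus\Lambda)+\gamma&\text{if Shearer's condition holds,}\\ \gamma&\text{if it fails and $G$ is connected.}\end{cases}$$

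**Remark 1.** The threshold comes from a cascade. To match an error of group 2, the classifier must simulate that error in group 1. The simulation acts on a prediction that may already be wrong on an overlapping block. This creates a compound error, which must now be simulated in group 2, and so on. The cascade has finite total weight exactly under Shearer's condition.

*Proof.* Let $\Gamma$ be the group generated by $V$ with relations $v^2=1$, and $uv=vu$ for nonadjacent $u,v$. Let $\Gamma_U$ be the subgroup generated by $U$. A shortest word for $g$ is *reduced*. A letter is a *left (right) descent* of $g$ if some reduced word for $g$ begins (ends) with it. We use two standard facts [14, Theorem 3.3.1 and Proposition 2.4.4].

- **(C1)** A word is reduced if and only if any two occurrences of a letter $v$ have a neighbor of $v$ between them. Reduced words for the same element differ by swaps of consecutive commuting letters. In particular, the left descents of an element form an independent set.
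- **(C2)** Multiplication is a bijection from $\Gamma_U\times\{g':g'\text{ has no left descent in }U\}$ onto $\Gamma$, and lengths add. The same holds with the sides exchanged.

Put $r_v=p_v/(1-p_v)$, and let $r_g$ be the product of these numbers along a reduced word. Let $\Omega(U)=\sum_{g\in\Gamma_U}r_g$. Let $T(\Lambda)$ be the sum of $r_g$ over all $g$ whose right descents lie in $\Lambda$. By (C2), these $g$ represent the cosets $g\Gamma_{V\setminus\Lambda}$, and
$$\Omega(V)=T(\Lambda)\,\Omega(V\setminus\Lambda).\tag{1}$$

*Step 1: Evaluating the sums.* Suppose $\Omega(U)<\infty$, and draw $g\in\Gamma_U$ with probability $r_g/\Omega(U)$. For an independent set $I\subseteq U$, write $g=hg'$ as in (C2), with $h\in\Gamma_I$. Since $r_g=r_hr_{g'}$, we have:

$(*)$ *$h$ and $g'$ are independent, and $h$ contains each $v\in I$ independently with probability $r_v/(1+r_v)=p_v$.*

The letters of $h$ are the left descents of $g$ in $I$. Hence all of $I$ are left descents with probability $\prod_{v\in I}p_v$. Only the identity has no descent, so inclusion–exclusion gives the classical growth formula
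$$1/\Omega(U)=Q(U).\tag{2}$$
In particular, $\Omega(V)<\infty$ implies Shearer's condition.

Conversely, assume Shearer's condition. For $v\in U$, with neighborhoods taken in $G$,
$$Q(U)=Q(U\setminus v)-p_vQ(U\setminus N[v]).\tag{3}$$
So the condition is preserved when any $p_v$ is lowered. For small $t>0$, (2) shows that $\sum_g r_g t^{\mathrm{length}(g)}$ equals $1/Q(V)$ evaluated at the numbers $tr_v/(1+tr_v)$. This rational function has no pole in $[0,1]$. A power series with nonnegative coefficients is singular at its radius of convergence, so $\Omega(V)<\infty$. Then (1) and (2) give $1/T(\Lambda)=Q(V)/Q(V\setminus\Lambda)$.

If the condition fails and $G$ is connected, we claim that $T(\Lambda)=\infty$. Otherwise $T(\{v\})<\infty$ for some $v$. If $u\sim v$ and $u$ is the only right descent of $g$, then $v$ is the only right descent of $gv$. Thus $r_v(T(\{u\})-1)\le T(\{v\})$, and by connectivity every $T(\{u\})$ is finite. Applying (C2) repeatedly gives $\Omega(V)\le\prod_uT(\{u\})<\infty$, a contradiction.

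*Step 2: Proof of (a).* By Definition 2,
$$W_z=\prod_{v\in V_z}\big((1-p_v)\,\mathrm{Id}+p_vP_v\big),$$
where $P_v$ is a stochastic matrix that reads and changes only the labels in $B_v$. Matrices of disjoint blocks commute. By (C1), the product $P_g$ along a reduced word is therefore well defined.

Draw $g\in\Gamma$ as in Step 1 and put $C=\mathbb E[P_g]$. The set $V_z$ is independent, so $(*)$ with $I=V_z$ gives
$$C=\mathbb E[P_h]\,\mathbb E[P_{g'}]=W_zK_z,\qquad K_z:=\mathbb E[P_{g'}].$$
Each $K_z$ is stochastic and $C$ does not depend on $z$, so exact EO holds. The labels in $S$ are unchanged when $g\in\Gamma_{V\setminus\Lambda}$. By (1), this event has probability $1/T(\Lambda)$, which proves (a).

*Step 3: The hard distribution.* Let label $i$ consist of one register $y_{i,v}$ for each block $B_v\ni i$. For each edge $u\sim v$, fix a label $j(u,v)\in B_u\cap B_v$. Let $v$ act by
$$y_{i,v}\ \mapsto\ 1-y_{i,v}+2\sum_{u\sim v}y_{j(u,v),u}\qquad(i\in B_v),$$
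leaving all other registers fixed. This is an involution that reads and changes only $B_v$. We obtain a right action $y\mapsto yg$ of $\Gamma$ by integer affine maps.

We claim that elements of different cosets $g\Gamma_{V\setminus\Lambda}$ give different affine maps $y\mapsto(yg)_S$. Apply a reduced word to $y=0$, one letter at a time. All registers of $v$ keep a common value $t_v$. Applying $v$ adds
$$a_v=1-2t_v+2\sum_{u\sim v}t_u$$
to $t_v$. It also replaces $a_v$ by $-a_v$, and $a_u$ by $a_u+2a_v$ for each $u\sim v$. Consider two properties:

- $a_u+a_v>0$ on every edge;
- $a_v>0$, unless $v$ has been applied and no neighbor of $v$ has been applied since.

Both hold initially, and both are preserved by applying a letter with $a_v>0$. By (C1) and the second property, every letter of a reduced word has $a_v>0$ when it is applied. So $t_v>0$ at the end for every letter $v$ that occurs.

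Hence $(0h)_S\ne0$ whenever $h\notin\Gamma_{V\setminus\Lambda}$. For $g,g'$ in different cosets, take $h=g^{-1}g'$. The two maps then differ at $y=0g^{-1}$, which proves the claim.

Now reduce all registers modulo a large prime $q$. Let $Y$ be uniform and independent of $Z$. In group $z$, obtain $X$ from $Y$ by applying each $v\in V_z$ independently with probability $p_v$. The classifier $f_0=X$ has the required block errors.

*Step 4: Proof of (b).* Let $f$ be any classifier with exact EO, and let $C$ be its common confusion matrix. For each $v$, the group that owns $v$ shows that
$$C(y,\cdot)=(1-p_v)K'(y,\cdot)+p_vK'(yv,\cdot)$$
for some stochastic $K'$. Since $v$ is an involution and $p_v\le\frac12$, this gives $C(y,\cdot)\ge r_vC(yv,\cdot)$. Iterating, $C(y,\cdot)\ge r_gC(yg,\cdot)$ for all $g$.

Let $\mathcal F$ be a finite nonempty set of the coset representatives counted by $T(\Lambda)$. For large $q$, their affine maps remain distinct modulo $q$. The values $(Yg)_S$, $g\in\mathcal F$, are then distinct except with probability at most $|\mathcal F|^2/q$. Put $\alpha(y)=C(y,\{u:u_S=y_S\})$. Whenever the values are distinct,
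$$1\ge\sum_{g\in\mathcal F}C\big(y,\{u:u_S=(yg)_S\}\big)\ge\sum_{g\in\mathcal F}r_g\,\alpha(yg).$$
Each $Yg$ is uniform, so averaging gives
$$\mathbb P(f_S=Y_S)\le\Big(\sum_{g\in\mathcal F}r_g\Big)^{-1}+\frac{|\mathcal F|^2}{q}.$$
Choose $\mathcal F$ large for each of the finitely many $S$, and then choose $q$ large. We obtain
$$\mathbb P(f_S=Y_S)\le 1/T(\Lambda)+\gamma\quad\text{for all }S,\tag{4}$$
where $1/\infty=0$. Step 1 now gives (b). ∎

We next give the full tradeoff for two groups. For $D\ge2$, let $p_D=(D-1)^{D-1}/D^D$. This is the maximum of $x(1-x)^{D-1}$ on $[0,1]$, attained at $x=1/D$. For $p\le p_D$, let $x$ be the smallest positive root of $x(1-x)^{D-1}=p$. Define
$$A_D(p)=\begin{cases}1-2x,&p\le p_D,\\0,&p>p_D.\end{cases}$$

**Theorem 2** (Exact Worst-Case Tradeoff). *Let $0<p\le\frac12$. Consider all two-group distributions, with any $n$ and any alphabets, that admit a classifier with block errors where $|B_v|\le D$ and $p_v=p$ for all $v$. For every $\epsilon\in[0,1]$,*
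$$\inf\ \mathrm{Acc}^*(\epsilon)=(1-\epsilon)\,A_D(p)+\epsilon\,(1-p).$$
*The infimum is the same for any fixed group proportions.*

**Remark 2.** At $p=p_D$, exact EO is always possible with accuracy $1-2/D$. At any larger $p$, the guarantee is zero. In the hard distributions, both groups have Bayes accuracy about $1-p$, so a bound based on the hardest group cannot detect this collapse.

**Remark 3.** The bound in [1] is piecewise linear in the budget, with the group proportions as slopes. Here the curve is a single line and the proportions play no role. The following lemma explains why.

**Lemma 1.** *Take a two-group distribution with finitely many feature values and with $Y$ independent of $Z$. Let $\mathrm{Acc}_L^*$ be the tradeoff for $L$ copies of $(X,Y)$ that are i.i.d. given $Z$. Then*
$$\lim_{L\to\infty}\mathrm{Acc}_L^*(\epsilon)=(1-\epsilon)\mathrm{Acc}^*(0)+\epsilon\,\mathrm{Acc}^*(1).$$

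*Proof.* For the lower bound, use the unconstrained optimum on all copies with probability $\epsilon$. Otherwise use the exact-EO optimum independently on all copies.

For the upper bound, let $\tilde Y$ be the output of an $\epsilon$-EO classifier, and let $P_z$ be the law of $(Y,X,\tilde Y)$ in group $z$. The two laws of $(Y,\tilde Y)$ are within total variation $\epsilon$. So some measure $\nu$ of mass $1-\epsilon$ lies below both. Write
$$P_z=(1-\epsilon)P_z'+\epsilon P_z'',\qquad(1-\epsilon)P_z'(y,x,u)=\nu(y,u)P_z(x\mid y,u),$$
omitting a part of weight zero. Then $P_1'$ and $P_2'$ give $(Y,\tilde Y)$ the same law.

Each part $P\in\{P_z',P_z''\}$ satisfies $P\le cP_z$, with $c$ depending only on $\epsilon$. Under $P_z$, the output is independent of $Y$ given $X$. The chain rule for relative entropy therefore gives
$$\log c\ge \mathrm{KL}(P_X\|P_{z,X})+\mathbb E_P\,\mathrm{KL}(P_{Y|X,\tilde Y}\|P_{z,Y|X}).$$
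Both reference laws are products over the copies. Let $J$ be a uniformly random copy, and let $K$ be the law of $\tilde Y^J$ given $X^J$ under $P$. By superadditivity and convexity, the right side is at least
$$L\cdot\mathrm{KL}\big(P_{Y^JX^J\tilde Y^J}\ \big\|\ P_{z,Y^1X^1}\,K\big).$$

By Pinsker's inequality, along a subsequence the law of copy $J$ under each part converges to the law produced by a single-copy classifier. The limits of $P_1'$ and $P_2'$ form a classifier with exact EO, of accuracy at most $\mathrm{Acc}^*(0)$. The limits of $P_1''$ and $P_2''$ have accuracy at most $\mathrm{Acc}^*(1)$. The overall accuracy equals the accuracy on copy $J$, which proves the lemma. ∎

*Proof of Theorem 2.* For the lower bound, we first show that $\mathrm{Acc}^*(0)\ge A_D(p)$. We may assume $p\le p_D$ and $x<\frac12$. The graph $G$ has maximum degree at most $D$. By induction on $|U|$, we have $Q(U)>0$ and
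$$\frac{Q(U)}{Q(U\setminus v)}\ge\begin{cases}1-x&\text{if $v$ has at most $D-1$ neighbors in $U$,}\\(1-2x)/(1-x)&\text{always.}\end{cases}$$
Indeed, remove the $j$ neighbors of $v$ from $U\setminus v$ one at a time. Each has at most $D-1$ neighbors left, so (3) bounds the ratio below by $1-p(1-x)^{-j}$.

A label lies in at most two blocks, and these are adjacent. Theorem 1(a) thus gives every label accuracy at least $1-2x$. Using $f_0$ instead with probability $\epsilon$ gives the lower bound for all $\epsilon$.

For the upper bound, let $G$ be a $D$-regular bipartite graph of large girth, for example the bipartite double cover of a graph from [18]. Take its edges as labels, its two sides as $V_1$ and $V_2$, and the edges at $v$ as $B_v$. Every edge is the center of an induced subgraph $G_j$, which consists of two complete $(D-1)$-ary trees with $j$ levels, joined at their roots. Here $j$ grows with the girth. Passing from $G$ to $G_j$ can only decrease $T(\Lambda)$.

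If Shearer's condition fails on some $G_j$, then $T(\Lambda)=\infty$ for every label once the girth is large. Otherwise, let $1-x_j$ be the value of $Q$ on one such tree divided by its value with the root removed. By (3),
$$x_1=p,\qquad x_{j+1}=p(1-x_j)^{-(D-1)},$$
and the central edge of $G_j$ has $1/T(\Lambda)=1-2x_j$. The $x_j$ increase and stay below $1$. So they converge to a root of $t(1-t)^{D-1}=p$, which forces $p\le p_D$ and $\lim x_j\ge x$.

In both cases, (4) gives distributions with $\mathrm{Acc}^*(0)\le A_D(p)+\gamma$, for any $\gamma>0$. In these distributions, given $(X,Z)$, a true block equals the observed block with probability $1-p$ and its image under $v$ with probability $p$. The two differ at any given label of the block except with probability $1/q$. Hence $\mathrm{Acc}^*(1)\le1-p+1/q$. Independent copies stay in our class of distributions, so Lemma 1 completes the proof. ∎

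We now drop the block structure. Errors within a group may overlap and depend on their context in any local way.

**Theorem 3** (Local Lemma for Equalized Odds). *Let $f_0$ be $H$-local with error rates $\delta_z$. Put $\delta=\sum_z\delta_z$ and $\delta_*=\max_z\delta_z$. In each of the following cases, $f_0$ has a post-processing $f$ with exact EO such that, for all $i,y,z$, the error $\mathbb P(f_i\ne y_i\mid Y=y,Z=z)$ is at most:*

*(a) $\delta+(10^4d^8\delta)^2$, for any alphabets;*

*(b) $100\,d^5q^d\,\delta_*$, if every alphabet has at most $q\ge2$ symbols;*

*(c) $\delta(1+R^m\delta/c_m)\le2\delta$, if the labels are sites of $\mathbb Z^m$, the graph $H$ joins sites at $\ell_\infty$-distance at most an integer $R\ge1$, and $R^m\delta\le c_m$. Here $c_m>0$ depends only on $m$.*

**Remark 4.** None of these bounds depends on $n$. The leading term $\delta$ in (a) is optimal, by Theorem 1(b) with one label. A quadratic term is necessary, since $1-A_2(p)=2p+2p^2+\cdots$. Part (b) holds for any number of groups. For fixed alphabets and locality, it shows that the largest group error rate controls the cost up to a constant factor. This is an achievability counterpart of the message of [1].

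**Remark 5.** The condition in (c) is optimal up to the constant, even for binary labels. Split the sites into cubes of side $R$. In group 1, obtain $X$ from $Y$ by flipping one uniformly random bit in each cube of odd parity. In group 2, do so in each cube of even parity. Then $f_0=X$ is local with $R^m\delta=2$.

Let $C$ be the common confusion matrix of a classifier with exact EO, and fix a cube. If $y$ is odd on it, group 1 shows that $C(y,\cdot)$ is the average of $C(y',\cdot)$ over all single-bit flips $y'$ in that cube. If $y$ is even on it, group 2 shows the same. By the maximum principle, $C(y,\cdot)$ does not depend on $y$. For uniform $Y$, the error is therefore $\frac12$, although $f_0$ has error at most $R^{-m}$.

The proof of Theorem 3 rests on two lemmas. They construct one weak noise that can absorb any sufficiently small local perturbation.

Call a matrix on $\mathcal Y\times\mathcal Y$ *$S$-local* if its $(y,u)$ entry vanishes unless $u=y$ outside $S$, and otherwise depends only on $(y_{N[S]},u_S)$. Matrices that are local to separated sets commute.

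Consider a countable set of letters. Each letter $a$ has an integer size $|a|\ge1$, a nonempty support of at most $d|a|$ labels, and a stochastic matrix $P_a$ local to that support. Two letters *conflict* if their supports are not separated.

A *heap* is a finite word modulo swaps of consecutive non-conflicting letters [12], [13]. Its letter occurrences, called *pieces*, are ordered by the transitive closure of "earlier and conflicting". Factorizations $h=gg'$ correspond bijectively to down-sets of this order. A *pyramid* is a heap with exactly one maximal piece, its top. We write $\#h$ for the number of pieces. Weights and matrices extend to heaps by multiplication, sizes by addition, and supports by union.

Call weights $\lambda_a>0$ *admissible* if
$$\sigma_i:=\sum_{a:\ i\in\operatorname{supp}a}\lambda_ae^{|a|}\le d^{-2}\quad\text{for every label }i .$$

**Lemma 2.** *For admissible weights, the pyramids with top $a$ have total weight at most $\lambda_ae^{|a|}$. The heaps over any set $\mathcal B$ of letters have total weight at most $\exp\big(\sum_{a\in\mathcal B}\lambda_ae^{|a|}\big)<\infty$.*

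*Proof.* Let $\Pi_a(j)$ be the total weight of pyramids with top $a$ and at most $j$ pieces. The maximal pieces of a heap have distinct letters. Splitting off their down-sets in a fixed order writes the heap as a product of pyramids with these tops. So the heaps with at most $j$ pieces and maximal letters in $\mathcal B$ have total weight at most $\prod_{b\in\mathcal B}(1+\Pi_b(j))$.

Deleting the top $a$ of a pyramid leaves a heap whose maximal letters conflict with $a$. Their supports meet $N[\operatorname{supp}a]$, which has at most $d^2|a|$ labels. By induction on $j$,
$$\Pi_a(j+1)\le\lambda_a\exp\Big(\sum_{b\text{ conflicts with }a}\lambda_be^{|b|}\Big)\le\lambda_ae^{|a|}.$$
Letting $j\to\infty$ gives both claims. ∎

We may therefore draw a heap $h$ with probability proportional to $\lambda_h$ and define the noise $M=\mathbb E[P_h]$. A fixed heap $g$ is a prefix of $h$ with probability $\lambda_g$, and each piece is the top of exactly one prefix that is a pyramid. Hence
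$$\mathbb E[\text{number of pieces with letter }a]\le\lambda_ae^{|a|}.\tag{5}$$
In particular, $M$ changes label $i$ with probability at most $\sigma_i$.

For real weights $w_a$, put $\Phi(w)=\sum_F\prod_{a\in F}w_aP_a$, where $F$ ranges over sets of pairwise non-conflicting letters. The Cartier–Foata identity [12] states that, when $\sum_g|w_g|<\infty$,
$$\Phi(w)^{-1}=\sum_{\text{heaps }g}(-1)^{\#g}w_gP_g.\tag{6}$$

**Lemma 3** (Absorption). *Let $\lambda$ be admissible. If $|w_a|\le\lambda_a2^{-|a|}/(4d^2)$ for all $a$, and $\Phi(w)$ has row sums $1$, then $M=\Phi(w)K$ for a stochastic matrix $K$.*

*Proof.* The matrix $K=\Phi(w)^{-1}M$ has row sums $1$, so we must show that $K\ge0$. Give each piece $\pi$ with letter $a$ the weight $t_\pi=-w_a/\lambda_a$. For a set $O$ of pieces of a heap, let
$$\Psi(O)=\sum_{J\text{ a down-set of }O}\ \prod_{\pi\in J}t_\pi .$$
By (6), $K=\mathbb E[\Psi(h)P_h]$. It suffices to prove that $\Psi(h)>0$ for every heap $h$.

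Let $c(\pi)$ be the number of pieces that cover $\pi$, that is, lie immediately above it. These pieces are pairwise incomparable, so their supports are disjoint, and each conflicts with $\pi$. Thus $c(\pi)\le d^2|a|$. With $\eta=1/(2d^2)$, it follows that
$$|t_\pi|(1+\eta)^{c(\pi)}\le\eta/2\le\eta(1-\eta).\tag{7}$$

Call $O$ *convex* if it contains every piece that lies between two of its pieces. Write $\uparrow\!\pi$ for the set of pieces $\ge\pi$. We prove by induction on $|O|$ that, for convex $O$,
$$\Psi(O)>0\quad\text{and}\quad\Big|\frac{\Psi(O)}{\Psi(O\setminus\uparrow\!\pi)}-1\Big|\le\eta\quad\text{for all }\pi\in O.$$
The empty set has $\Psi=1$. Otherwise fix $\pi\in O$, and let $J$ be the set of pieces of $O$ that are $\le\pi$. Separating the down-sets that contain $\pi$ gives
$$\Psi(O)=\Psi(O\setminus\uparrow\!\pi)+\Psi(O\setminus J)\prod_{\rho\in J}t_\rho .$$

Let $O_0=O\setminus\bigcup_{\rho\in J}\uparrow\!\rho$. We reach $O_0$ in two ways, each time by deleting sets of the form $\uparrow\!\rho$.

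- From $O\setminus\uparrow\!\pi$, at most $|J|$ deletions are needed.
- From $O\setminus J$, one deletion is needed for each minimal piece of $O\setminus(J\cup O_0)$. By convexity, each such piece covers a piece of $J$. So at most $\sum_{\rho\in J}c(\rho)$ deletions are needed.

All intermediate sets are convex and smaller than $O$. The induction hypothesis and (7) give
$$\frac{\Psi(O\setminus J)\prod_{\rho\in J}|t_\rho|}{\Psi(O\setminus\uparrow\!\pi)}\le\prod_{\rho\in J}\frac{|t_\rho|(1+\eta)^{c(\rho)}}{1-\eta}\le\eta^{|J|}\le\eta .$$
This completes the induction. ∎

*Proof of Theorem 3.* Constant classifiers satisfy exact EO. So in (a) and (b) we may assume that the stated bound is less than $1$.

*Step 1: Expanding $W_z$.* For an independent set $I$ of $H$, let $\bar I$ consist of $I$ and every label $j$ that has a neighbor $i<j$ in $I$. Each $B\subseteq[n]$ satisfies $I\subseteq B\subseteq\bar I$ for exactly one independent $I$, namely the one found by scanning $B$ greedily in increasing order.

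Let $\mathbf e_u$ denote a point mass. Expand $\mathbf e_{\hat Y}=\bigotimes_i\big(\mathbf e_{y_i}+(\mathbf e_{\hat Y_i}-\mathbf e_{y_i})\big)$ as a sum over sets $B$, and group the terms by $I$. This gives $W_z=\sum_IE_{z,I}$, where
$$E_{z,I}(y,\cdot)=\mathbb E\Big[\bigotimes_{i\in I}(\mathbf e_{\hat Y_i}-\mathbf e_{y_i})\bigotimes_{j\in\bar I\setminus I}\mathbf e_{\hat Y_j}\bigotimes_{j\notin\bar I}\mathbf e_{y_j}\ \Big|\ Y=y,Z=z\Big].$$
By Definition 3, $E_{z,I}$ is $\bar I$-local and factors over the connected components of $\bar I$.

Call a nonempty independent $I$ a *polymer* if $\bar I$ is connected, and give it size $|I|$ and support $\bar I$. Independent sets correspond bijectively to sets of pairwise non-conflicting polymers.

The integrand vanishes unless all labels of $I$ are wrong. This event has some probability $\theta\le\delta_z^{|I|}$. Define $\bar I$-local stochastic matrices $P_{z,I,\pm}$ as follows. With probability $1-\theta/\delta_z^{|I|}$, keep $y$. Otherwise draw $\hat Y$ conditioned on this event, draw a uniform subset $I'\subseteq I$ of even size (for $+$) or odd size (for $-$), and overwrite $y$ by $\hat Y$ on $\bar I\setminus I'$. Then
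$$E_{z,I}=\tfrac12(2\delta_z)^{|I|}\,(P_{z,I,+}-P_{z,I,-}).$$
So $W_z=\Phi(w)$ on the letters $(z,I,\pm)$, where $I$ is a polymer and $w_{z,I,\pm}=\pm\frac12(2\delta_z)^{|I|}$.

*Step 2: Counting.* Let $H^3$ join labels at distance at most $3$ in $H$. Every polymer is connected in $H^3$. A graph of maximum degree $b\ge1$ has at most $(eb)^{s-1}$ connected $s$-sets through a given vertex [19]. So at most $d(ed^3)^{s-1}$ polymers of size $s$ have a given label $i$ in their support. Consequently, the weights $(15d^3)^{-|I|}$ on polymers are admissible.

Call a heap *connected* if the conflict graph on its pieces is connected. Take a connected heap of polymers of size $s$ with $i$ in its support. The union $U$ of its polymers has at most $s$ labels, is connected in $H^3$, and meets $N[i]$. There are at most $(ed^3)^s$ such sets $U$. By Lemma 2, the heaps of polymers contained in $U$ have total weight at most $e^s$, and each one of size $s$ has weight $(15d^3)^{-s}$. Hence
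$$\#\{\text{connected heaps of polymers of size $s$ whose support contains $i$}\}\le(111d^6)^s.\tag{8}$$

*Step 3: Proof of (a).* Each group first simulates the errors of all other groups. We then absorb the discrepancy caused by the different orders. Put
$$W=W_1\cdots W_k,\qquad W^{(z)}=W_z\prod_{z'\ne z}W_{z'}.$$
Use the letters $(z,I,\pm)$ of all groups together. For a heap of polymers of size $s$, the sum of $|w_h|$ over all choices of groups and signs is at most $(2\delta)^s$. Since $2\delta\le(15d^3)^{-1}$, identity (6) applies to each $W_z$. Multiplying out,
$$W^{-1}W^{(z)}=W_k^{-1}\cdots W_1^{-1}\,W^{(z)}=\sum_hb_z(h)P_h .$$

Here $b_z(h)/w_h$ is a signed count of the ways to distribute the pieces of $h$ among the $2k$ factors. A piece of group $z'$ goes either to $W_{z'}^{-1}$, with sign $-1$, or to $W_{z'}$, with sign $+1$. Conflicting pieces must keep their order and cannot share a non-inverted factor. There are no other constraints. Therefore:

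- $|b_z(h)|\le2^{|h|}|w_h|$;
- $b_z$ is multiplicative over connected components;
- $b_z$ vanishes on a single piece.

Now regard each connected heap with at least two pieces as a *new letter*. The last two facts say that $W^{-1}W^{(z)}=\Phi(b_z)$ on the new letters. Give these letters the weights $\lambda_h=4d^24^{|h|}|w_h|$, which do not depend on $z$. By (8), and since $10^4d^8\delta<1$,
$$\sigma_i\le4d^2\sum_{s\ge2}(2500\,d^6\delta)^s\le d^{-2}(10^4d^8\delta)^2\le d^{-2}.$$

The matrix $W^{-1}W^{(z)}$ has row sums $1$. So Lemma 3 gives stochastic matrices $K_z'$ with $M=W^{-1}W^{(z)}K_z'$, that is,
$$WM=W_z\Big(\prod_{z'\ne z}W_{z'}\Big)K_z'\quad\text{for every }z .$$
Thus $WM$ is the common confusion matrix of a post-processing. The factor $W$ changes label $i$ with probability at most $\delta$, and $M$ does so with probability at most $\sigma_i$. This proves (a).

*Step 4: Proof of (b).* Replace every $\delta_z$ by $\delta_*$. Give the letters $(z,I,\pm)$ the weight $\lambda_I=2d^2(4\delta_*)^{|I|}$, which meets the bound on $|w_a|$ in Lemma 3.

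Let $\Theta_I$ resample the labels in $\bar I$ uniformly, and put $\mu_I=2q^{d|I|}\lambda_I$. The nonzero entries of $\Theta_I$ are at least $q^{-d|I|}$. Hence
$$\mu_I\Theta_I=\lambda_IP_{z,I,+}+\lambda_IP_{z,I,-}+(\mu_I-2\lambda_I)P_{z,I,0}$$
for some $\bar I$-local stochastic matrix $P_{z,I,0}$.

For group $z$, use these three letters for each polymer, with the displayed coefficients as weights and with $w_{z,I,0}=0$. By Step 2,
$$\sigma_i\le\frac4e\sum_{s\ge1}(4e^2d^3q^d\delta_*)^s\le100\,d^3q^d\delta_*\le d^{-2}.$$
Lemma 3 gives $M=W_zK_z$. Summing over the three choices at each piece expresses $M$ through the $\mu_I$ and $\Theta_I$ alone. So $M$ does not depend on $z$, and its error is at most $\sigma_i$.

*Step 5: Proof of (c).* Merge the sites into cubes of side $R$, and treat each cube as one label. Then $f_0$ is local with $d=3^m$ and error rates $\delta_z'=R^m\delta_z$, whose sum is $\delta'=R^m\delta$. For small $c_m$, Step 3 applies. The factor $W$ changes an original site $j$ with probability at most $\delta$. It remains to bound the effect of $M$.

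Let $j$ lie in cube $i$. The matrix $P_{z,I,\pm}$ changes $j$ only if the drawn $\hat Y$ is wrong at $j$ and on every cube of $I$. Cube $i$ is independent of the cubes in $I\setminus N[i]$. So the probability of a change is at most
$$\delta_z\,(\delta_z')^{|I\setminus N[i]|-|I|}.$$

Take a connected heap of polymers of size $s$ with at least two pieces, and mark one piece $I$. Multiply $|w_h|$ by the above bound for the marked piece, and sum over groups and signs. The result is at most
$$R^{-m}2^s(\delta')^{s-|I|+1+|I\setminus N[i]|}\le R^{-m}2^s(\delta')^{\max(2,s-d)}.$$
By (5), (8) and a union bound over pieces, $M$ changes $j$ with probability at most
$$4d^2R^{-m}\sum_{s\ge2}s\,(2500\,d^6)^s(\delta')^{\max(2,s-d)}.$$
Once $\delta'$ is below a constant depending on $m$, this is $O_m(R^{-m}\delta'^2)=O_m(R^m\delta^2)$. Taking $c_m$ small enough proves (c). ∎

***Computation of the Fair Classifier.*** In the setting of Theorem 2 with $p<p_D$, the post-processing can be run exactly in expected $O_{D,p}(n)$ steps. We count one application of a block matrix $P_v$ as one step. The method combines the pyramid decomposition used for sampling heaps [20] with a branching process as in [21].

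Consider heaps over $V$, where equal or adjacent letters conflict. Delete every occurrence of a letter $v$ that follows another occurrence with no neighbor of $v$ in between. The result is a reduced word. Since $\sum_{j\ge1}p^j=p/(1-p)$, a heap drawn with weight $p^{\#h}$ becomes the random element $g$ in the proof of Theorem 1. For a member of group $z$, we delete the left descents of $g$ in $V_z$ and apply the remaining matrices $P_v$ to $\hat Y$ in order.

It remains to draw the heap. Let $\mathcal P(U,v)$ consist of the empty heap and the pyramids over $U$ with top $v$. Splitting off down-sets gives two unique factorizations.

- The heaps over $U$ with maximal letters among $u_1,\dots,u_j$ are the products $\pi_1\cdots\pi_j$ with $\pi_l\in\mathcal P(U\setminus\{u_1,\dots,u_{l-1}\},u_l)$.
- The members of $\mathcal P(U,v)$ are the products $h_1v\cdots h_tv$ with $t\ge0$, where each $h_l$ is a heap over $U\setminus v$ whose maximal letters are neighbors of $v$.

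By the first factorization, we need $|V|\le2n$ independent draws from sets $\mathcal P(U,v)$. To make one, choose $t$ with probability $(1-x)x^t$. Build each $h_l$ by one recursive call for each of the $j$ neighbors of $v$ in $U$, and for each $l$ abort with probability $1-(1-x)^{D-1-j}$. Every recursive call has $j\le D-1$. At the top level only, draw $t$ with parameter $x/(1-x)$ and use $D$ in place of $D-1$.

Since $x(1-x)^{D-1}=p$, induction shows that a recursive call returns each $\pi$ with probability $(1-x)p^{\#\pi}$. A top-level call does so with probability $\frac{1-2x}{1-x}p^{\#\pi}$. Repeating it until it does not abort gives the exact law, after a bounded expected number of attempts. Each recursive call makes at most $(D-1)x/(1-x)<1$ further calls on average. So each draw has bounded expected cost.

## IV. Numerical Evaluation

Our results are worst-case statements, and we report no experiments on datasets. The table evaluates $A_D(p)$, the accuracy that Theorem 2 guarantees under exact EO.

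| Block size $D$ | Threshold $p_D$ | $p=0.01$ | $p=0.03$ | $p=0.05$ | $p=p_D$ |
|---|---|---|---|---|---|
| 2 | 0.2500 | 0.980 | 0.938 | 0.894 | 0 |
| 3 | 0.1481 | 0.980 | 0.936 | 0.888 | 0.333 |
| 5 | 0.0819 | 0.979 | 0.931 | 0.869 | 0.600 |
| 10 | 0.0387 | 0.978 | 0.909 | 0 | 0.800 |
| 20 | 0.0189 | 0.974 | 0 | 0 | 0.900 |

Well below the threshold, the error is close to $2p$, the sum of the two groups' error rates. For pairs of labels, $A_2(p)=\sqrt{1-4p}$ falls to zero continuously. For larger blocks, the fall is abrupt. With $D=10$, a block error of $3.8\%$ guarantees accuracy $83.5\%$ under exact EO. At $3.9\%$ nothing is guaranteed, and a budget of $\epsilon=0.05$ raises the guarantee only to $4.8\%$.

## V. Conclusion

We showed that exact equalized odds on an arbitrarily long label vector has a small per-label cost when errors are rare and local. Past a threshold, it can destroy all predictive value even though every group is easy to classify. For block errors the threshold is exactly Shearer's, and for two groups we determined the whole worst-case tradeoff.

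Several questions remain. Our constructions use the group attribute and the error distributions of the given classifier. The exact converses use large alphabets, and for binary labels on a lattice we located the threshold only up to a constant factor. It would also be useful to find the optimal dependence on $d$ in Theorem 3, and an efficient sampler in that generality.
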